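# Nearly Tight Bounds for Inverting Bit-Vector Multiplication with Arithmetic Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invertibility condition states when a bit-vector literal is solvable, and solvers then name a solution with a Hilbert choice expression. We determine, up to a triple-logarithmic factor, the cost of replacing this expression by an explicit arithmetic term for the literal $x\cdot s\approx t$. Arithmetic terms may use multiplication, division, remainder, shifts, case distinctions and arbitrary constants, but general bitwise conjunction and disjunction only inside conditions and shift amounts. At bit-width $w$, with intermediate widths $O(w)$ and shared subterms counted once, $O(\log\log w)$ operators suffice and $\Omega(\log\log w/\log\log\log w)$ are necessary. Bounded size is possible exactly when intermediate widths $w^{1+\Omega(1)}$ are allowed. Instantiation with arithmetic terms of bounded size and linear width needs $2^{\Omega(w)}$ instances on a formula that one choice expression refutes. The bound on success rates behind these results holds for every fixed polynomial congruence $G(s,x)\equiv0\pmod{2^w}$ such that no root $x$ of $G$ is a polynomial in $s$.

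## 1 Introduction

Solvers for quantified bit-vector formulas depend on good symbolic instantiations. Niemetz et al. [15] obtain them from *invertibility conditions*, which are quantifier-free formulas that hold exactly when a literal is solvable. For example, $x\cdot s\approx t$ is solvable for $x$ if and only if $(-s\mid s)\mathbin{\&}t\approx t$. This condition has the same size at every bit-width. The solution, however, is only named by a Hilbert choice expression. Their paper ends by observing that quantifier elimination would require turning such expressions into concrete witnesses.

For addition the witness is $t-s$. For multiplication it must at least compute the inverse of an odd number modulo $2^w$, and the standard method, Newton iteration, takes $\Theta(\log w)$ operations. The bit-vector signature also offers division by arbitrary terms and constants tailored to the width. It is therefore natural to ask whether a witness of bounded size has been overlooked.

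We show that Newton iteration is not optimal, but that no arithmetic witness of bounded size and linear width exists. Our *contributions* are as follows.

- We construct a witness for $x\cdot s\approx t$ with $O(\log\log w)$ operators, all of width $w$.
- We prove that every arithmetic witness of width $O(w)$ has $\Omega(\log\log w/\log\log\log w)$ operators. This is the main result. It is unconditional, and the constants of the witness may depend on $w$ in any way.
- We show that arithmetic terms of bounded size and linear width succeed on only a $2^{-\Omega(w)}$ fraction of the inputs. This gives an exponential separation between instantiation with such terms and instantiation with choice.
- We prove the same bound on success rates for nonlinear literals such as $x\cdot x\approx s$.

The lower bounds do not cover unrestricted use of $\&$ and $\mid$. The precise class of terms is given in Definition 1.

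*Related work.* Explicit witnesses for invertibility conditions were introduced in [16] under the name *conditional inverses*. Inversion modulo $2^w$ by Newton–Hensel lifting is studied in [3,6,10], always with logarithmically many iterations. Our upper bound combines two known ideas: evaluating a polynomial by integer division [4,13], and iterations of high order [17].

Mansour, Schieber and Tiwari [14] and van den Dries and Moschovakis [5] prove lower bounds for programs with both multiplication and integer division. They too use inputs on which the program behaves like a polynomial. Their inputs are much larger than the constants of the program, which is impossible at a fixed width. Indeed, with large enough constants every function on a finite domain has a program of bounded length [13]. We know of no earlier superconstant lower bound for inversion modulo $2^w$ that allows multiplication, division and arbitrary word-size constants.

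Several of our tools adapt known ones. Lemma 8 combines a discrete Remez inequality with a variant of a recurrence lemma of Green and Tao [8]. Lemma 9 is a density form of simultaneous polynomial recurrence in the style of Schmidt [18]. Lemma 13 uses the incompressibility method [12]. Lemma 18 is modelled on the algebraicity arguments for leaves of foliations by Bogomolov and McQuillan [1] and Bost [2].

## 2 Preliminaries

We use the SMT-LIB theory of fixed-size bit-vectors with the notation of [15], and identify a bit-vector with its unsigned value. Logarithms are binary. We write $[L]=\{0,\dots,L-1\}$ and $\mathrm e(\alpha)=\exp(2\pi i\alpha)$. The distance from $\alpha$ to the nearest integer is $\langle\alpha\rangle$, and $\mathbb E$ denotes an average.

**Definition 1 (Arithmetic Term).** An *arithmetic term* is built from variables and arbitrary bit-vector constants by the operators in Table 1. Its *size* is the number of distinct operator applications, so shared subterms count once. Its *width* is the largest width of a subterm. Conditions and shift amounts are unrestricted and count towards neither measure.

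| Kind | Operators |
|---|---|
| arithmetic | ${\sim}a,\ -a,\ a+b,\ a-b,\ a\cdot b,\ a\div b,\ a\bmod b$ |
| structural | $a\circ b,\ a[i:j]$ |
| lowest set bit | $a\mathbin{\&}-a$ |
| shift by any term $c$ | $a\ll c,\ a\gg c,\ a\gg_a c$ |
| case distinction on any formula $\varphi$ | $\mathrm{ite}(\varphi,a,b)$ |

*Table 1. The operators of arithmetic terms.*

**Definition 2 (Conditional Inverse).** A term $r[s,t]$ is a *conditional inverse* for $x\cdot s\approx t$ at bit-width $w$ if $r\cdot s\approx t$ holds whenever the literal is solvable.

## 3 Conditional Inverses for Multiplication

Newton iteration doubles the number of correct bits in each step, and so leaves most of the word unused until the last few steps. One remainder operation can use this space to perform a step of much higher order.

**Theorem 3.** *For every integer $W=\Lambda w\ge w$, the literal $x\cdot s\approx t$ has an arithmetic conditional inverse of width $W$ and size $O(\log(2+\log w/\log 2\Lambda))$, without conditions or shifts. For $W=w$ the size is $O(\log\log w)$.*

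*Proof.* Divide $s$ and $t$ by $s\mathbin{\&}-s$. If the literal is solvable and $s\ne0$, both divisions are exact. If it is solvable and $s=0$, every value is a solution. So it suffices to invert an odd $s$, which we do at width $W$.

Suppose $sy\equiv1\pmod{2^m}$, starting from $y=m=1$, and let $\varrho=W/m$. If $\varrho\ge64$, put
$$j=\lfloor\varrho^{1/3}\rfloor,\qquad n=jm,\qquad B=2^{nj},\qquad g(Z)=1+Z+\dots+Z^{j-1}.$$
The constants $B$ and $g(B)$ are less than $2^{nj^2}\le2^W$. Compute
$$v=(1-sy)\bmod2^n,\qquad y'=y\cdot\bigl(g(B)\bmod(B-v)\bigr).$$
We have $g(B)\equiv g(v)\pmod{B-v}$ and $g(v)\le2^{n(j-1)}<B-v$, so the remainder equals $g(v)$. As $2^m$ divides $v$, we get $sy'\equiv1-v^j\equiv1\pmod{2^n}$.

These six operators replace $\varrho$ by $\varrho/j\le\varrho^{5/6}$. Repeat until $\varrho\le\Lambda$ or $\varrho<64$. In the second case, finish with six Newton steps $y\mapsto y(2-sy)$. ∎

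*Example 4.* For $s=3$, $y=m=1$ and $j=3$, we get $v=6$ and $B=512$. Then $262657\bmod506=43=1+6+36$, and $3\cdot43\equiv1\pmod 8$. △

The main result shows that this construction is close to optimal.

**Theorem 5.** *Let $G\in\mathbb Z[s,x]$ have no root $x\in\mathbb C[s]$; examples are $sx-1$ and $x^2-s$. There is a constant $c$, depending only on $G$, such that the following holds. Let $k,\Lambda\ge2$, let $E=\Lambda^{k^{ck}}$, and let $w\ge E^2$. Then an arithmetic term $r[s]$ of size at most $k$ and width at most $\Lambda w$ satisfies*
$$G(s,r)\equiv0\pmod{2^w}$$
*for at most $2^{w-w/E}$ of the $w$-bit values of $s$.*

**Corollary 6.** *The least size of an arithmetic conditional inverse of width $O(w)$ for $x\cdot s\approx t$ is $O(\log\log w)$ and $\Omega(\log\log w/\log\log\log w)$. Arithmetic conditional inverses of bounded size exist if and only if width $w^{1+\Omega(1)}$ is allowed.*

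*Proof.* With $t=1$, a conditional inverse solves $sx\equiv1$ for $2^{w-1}$ values of $s$. Theorem 5 then forces $w<\Lambda^{2k^{ck}}$, which gives both lower bounds. The upper bounds follow from Theorem 3. ∎

The formula $\forall x.\,(s\bmod2\approx1\wedge x\cdot s\not\approx1)$ is unsatisfiable, and the choice expression of [15] refutes it with one instance.

**Corollary 7.** *For fixed $k$ and $\Lambda$, every unsatisfiable set of instances of this formula by arithmetic terms of size at most $k$ and width at most $\Lambda w$ has $2^{\Omega(w)}$ elements.*

*Proof.* Each odd $s$ must be inverted by one of the terms. By Theorem 5, this takes at least $2^{w/E-1}$ terms for large $w$. ∎

The proof of Theorem 5 has two parts. Section 4 finds a generic grid of inputs on which all intermediate values of $r$ are polynomials in the grid coordinates. This alone gives no contradiction, because the inverse itself is polynomial on suitable grids whose step is divisible by a high power of two. Section 5 uses the genericity of the grid to extract a polynomial *in $s$*, of low degree, that solves $G$ to high 2-adic precision. No such polynomial exists.

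## 4 From Terms to Polynomial Identities

### 4.1 Polynomials on Grids

We need two facts about real polynomials of degree at most $d\ge2$ in variables $u=(u_1,\dots,u_N)$. Let $n=(d+1)^N$. It is essential that all exponents are polynomial in $n$. Notation introduced inside the two proofs is local to them.

**Lemma 8.** *There is an absolute constant $c$ such that the following holds. Let $0<\delta\le1/2$ and $\Gamma=\delta^{-n^c}$. Let $L\ge\Gamma$ be a power of two, let $S\subseteq[L]^N$ have density at least $\delta$, and let $\varphi$ have degree at most $d$.*

1. *On $[-L,2L]^N$ we have $|\varphi|\le\Gamma\max_S|\varphi|$.*
2. *If $\langle\varphi\rangle\le\eta$ on $S$, then some integer $1\le q\le\Gamma$ satisfies $\langle q\varphi\rangle\le\Gamma\eta$ on $[L]^N$.*

*Proof.* Part 1) If $L\ge2(d+1)/\delta'$, a subset of $[L]$ of density $\delta'$ contains $d+1$ points at mutual distance at least $\delta'L/(2d+2)$. Lagrange interpolation gives the univariate case with factor $(8(d+1)/\delta')^d$. In $N$ variables, a $\delta/2$ fraction of the lines in the first direction meet $S$ with density at least $\delta/2$. Induction gives the factor $\Gamma_1=(2^{N+3}(d+1)/\delta)^{Nd}$ for every cube of side at least $L_1=2^{N+1}(d+1)/\delta$.

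Part 2) Repeatedly pass to the densest subcube of half the side, until the side lies in $[L_1,2L_1)$. By Part 1, the points of $S$ in the last cube contain an interpolation set for polynomials of degree at most $d$. Place the origin at a corner of that cube, and let $q\le(n(2L_1)^d)^n$ be the absolute value of the interpolation determinant. Interpolate the integers nearest to $\varphi$. Cramer's rule gives $g\in\mathbb Z[u]$ with $|q\varphi-g|\le\Gamma_2\eta$ on the last cube, where $\Gamma_2=\delta^{-n^{O(1)}}$. We may assume $\Gamma_2\ge q\Gamma_1$. We may also assume $\Gamma_1\Gamma_2\eta<1/2$, since otherwise the claim is trivial.

Suppose $|q\varphi-g|\le\Gamma_2\eta$ on a cube of the chain. By Part 1, $|q\varphi-g|<1/2$ on its parent. Hence $|q\varphi-g|\le q\eta$ at the points of $S$ in the parent, and Part 1 restores the bound $\Gamma_2\eta$ there. This induction reaches $[L]^N$. ∎

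Let $J_{r,d}(Y)$ count the solutions of $\sum_{i\le r}(a_i^j-b_i^j)=0$ for $1\le j\le d$, with all variables in $\{1,\dots,Y\}$. We use Hua's effective form of Vinogradov's mean value theorem [9], as stated in [19, §1]. For $r\ge d(d+1)/4+ld$ and $Y\ge2$,
$$J_{r,d}(Y)\le(7r)^{4rl}(\log Y)^{2l}\,Y^{2r-\frac12d(d+1)(1-(1-1/d)^l)}.\tag{1}$$

**Lemma 9.** *There is an absolute constant $c$ such that the following holds. Let $T\ge2$ be an integer and $L\ge T^{n^c}$ a power of two. Let $S\subseteq[L]^N$ have density $\delta\ge1/T$, and let $\psi$ have degree at most $d$. Then there are $\tau\in\mathbb Z^N$, an integer $M\ge1$ and $g\in\mathbb Z[u]$ such that:*

1. *$\tau+M[0,T]^N\subseteq[0,L]^N$;*
2. *$\tau+Mu\in S$ for at least a $\delta/2$ fraction of $u\in[T]^N$;*
3. *$|\psi(\tau+Mu)-\psi(\tau)-g(u)|\le1/4$ on $[0,T]^N$.*

*Proof.* Let $v(\tau,M)$ be the vector of nonconstant coefficients of $\psi(\tau+Mu)$. Property 3 holds if all its entries are within $\eta=1/(4nT^d)$ of integers. Put
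$$D=\eta^{-6},\qquad\sigma=(2D+1)^{-n}/(100T),\qquad D'=nD(2T)^d.$$
A *frequency* is an integer vector $\lambda$ with $|\lambda|_\infty\le D'$. Write $\lambda\cdot v(y,M)=\sum_{j=1}^d\beta_{\lambda,j}(y)M^j$. Let $\gamma=n^{-c_0}$ and $Y_0=T^{n^{c_2}}$, with $c_0$ and $c_2$ chosen below, and assume $L\ge Y_0^4$. Throughout, $y$ ranges over $[L]^N$, and $a,b$ range over $\{1,\dots,Y\}$ for some $2\le Y\le Y_0$.

*Step 1: large exponential sums.* By (1), some $r=n^{O(1)}$ satisfies $J_{r,d}(Y)\le2^{n^{O(1)}}Y^{2r-d(d+1)/2+\gamma}$. Put $Z_j=rY^j$. Two applications of Hölder's inequality give Vinogradov's bilinear estimate [11, §8.5]:
$$\Bigl|\mathbb E_{a,b}\,\mathrm e\Bigl(\sum_j\alpha_j(ab)^j\Bigr)\Bigr|^{4r^2}\le\frac{J_{r,d}(Y)^2}{Y^{4r}}\prod_jV_j,\qquad V_j=\sum_{|i|\le Z_j}\min\Bigl(3Z_j,\frac1{2\langle i\alpha_j\rangle}\Bigr).$$
Always $V_j\le9Z_j^2$. So if the average has modulus at least $\sigma/2$, then $V_j/Z_j^2\ge T^{-n^{O(1)}}Y^{-2\gamma}$ for every $j$.

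On the other hand, $V_j=O((Z_j^2/q+q)\log2q)$ whenever $\alpha_j$ is within $q^{-2}$ of a reduced fraction with denominator $q$. Take $\Gamma_0=T^{n^{O(1)}}Y_0^{3\gamma}$ sufficiently large, and at least $2/\sigma$. Dirichlet's theorem gives such a $q\le Z_j^2/\Gamma_0$ with $\langle q\alpha_j\rangle\le\Gamma_0Y^{-2j}$, and the two bounds on $V_j$ force $q\le\Gamma_0$. If $Z_j^2<\Gamma_0$, take $q=1$.

Now let $\beta_1,\dots,\beta_d$ be polynomials of degree at most $d$ with $\mathbb E_y|\mathbb E_{a,b}\,\mathrm e(\sum_j\beta_j(y)(ab)^j)|>\sigma$. For each $j$, a single $q\le\Gamma_0$ works for a $\sigma/(2\Gamma_0)$ fraction of the $y$. Apply Lemma 8(2) and multiply the resulting denominators over $j$. We obtain
$$q'\le\Gamma,\qquad\langle q'\beta_j(y)\rangle\le\Gamma Y^{-2j}\quad\text{for all }j,y,\tag{2}$$
where $\Gamma=\Gamma_0^{n^{c_1}}$ and $c_1$ does not depend on $c_0,c_2$. Put $B=(nD')^n$ and $\sigma'=\sigma/(7d)$. Choose first $c_0$ and then $c_2$ so large that $2nB\Gamma/\sigma'\le Y_0^{1/(2n)}$.

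*Step 2: choosing a distribution for $M$.* We maintain integers $q,Y$ and a space $\mathcal L$ spanned by frequencies, such that
$$\langle q^j\beta_{\lambda,j}(y)\rangle\le\sigma'Y^{-2j}\quad\text{for all }j,y\text{ and all frequencies }\lambda\in\mathcal L.$$
Initially $q=1$, $Y=Y_0$ and $\mathcal L=0$. Let $M=qab$.

Suppose a frequency $\lambda^*\notin\mathcal L$ has $\mathbb E_y|\mathbb E_M\,\mathrm e(\lambda^*\cdot v(y,M))|>\sigma$. Obtain $q'$ from (2) for $\beta_j=q^j\beta_{\lambda^*,j}$, and add $\lambda^*$ to the basis of $\mathcal L$. Let $q''\le B$ be the absolute value of a nonzero maximal minor of this basis. For every frequency $\lambda\in\mathcal L$, the vector $q''\lambda$ is an integer combination of the basis with coefficients bounded by $B$. Therefore
$$\langle(qq'q'')^j\beta_{\lambda,j}(y)\rangle\le(nB\Gamma)^jY^{-2j}.$$
Replacing $q$ by $qq'q''$ and $Y$ by $\lfloor Y\sigma'/(nB\Gamma)\rfloor$ restores the invariant.

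There are at most $n$ such rounds, so $Y\ge Y_0^{1/2}$ and $M\le Y_0^3$ throughout. At the end, for every frequency $\lambda$, the function $y\mapsto\mathbb E_M\,\mathrm e(\lambda\cdot v(y,M))$ has mean distance at most $\sigma$ from one of the constants $0$ and $1$.

*Step 3: averaging.* Let $\Phi(v)=\prod_i\cos^{2D}(\pi v_i)$. Its Fourier coefficients are nonnegative and sum to $1$, and the constant one is at least $100T\sigma$. If some $\langle v_i\rangle>\eta$, then $\Phi(v)\le\exp(-4D\eta^2)\le\sigma$.

Fix $u\in[T]^N$. The entries of $v(y-Mu,M)$ are integer combinations of those of $v(y,M)$, with coefficients bounded by $(2T)^d$ that depend only on $u$. By Step 2, the function $y\mapsto\mathbb E_M\Phi(v(y-Mu,M))$ has mean distance at most $\sigma$ from a constant $c_u\ge100T\sigma$.

Choose $\tau\in[L]^N$ uniformly and weight $(\tau,M)$ by $\Phi(v(\tau,M))$. Since $NMT\le\sigma L$, substituting $y=\tau+Mu$ changes averages by at most $\sigma$. So the total weight is at most $c_u+2\sigma$, and the event $\tau+Mu\in S$ has weight at least $\delta c_u-2\sigma$. Discard the pairs that violate property 1 or have some $\langle v_i\rangle>\eta$. This loses weight at most $2\sigma$, and $\delta c_u-4\sigma\ge\frac\delta2(c_u+2\sigma)$. Averaging over $u$ shows that some remaining pair has property 2. ∎

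### 4.2 Towers of Quotients

We now remove the bit-vector syntax from the problem.

**Proposition 10.** *For $G$ as in Theorem 5 there is a constant $c$ such that the following holds. Let $k\ge c$, $\Lambda\ge2$, $E=\Lambda^{k^{ck}}$ and $w\ge E^2$. Let $P_i,Q_i,P$ be integer polynomials of degree at most $2^k$, each with sum of absolute coefficients at most $2^{2^k\Lambda w}$. For $s\in[2^w]$ define*
$$z_0=s,\qquad z_i=\left\lfloor\frac{P_i(z_0,\dots,z_{i-1})}{Q_i(z_0,\dots,z_{i-1})}\right\rfloor\ \ (1\le i\le k),\qquad y=P(z_0,\dots,z_k).$$
*Let $A$ be the set of $s$ for which no denominator vanishes and $G(s,y)=2^wz_k$. Then $|A|\le2^{w-w/E}$.*

*Proof of Theorem 5 from Proposition 10.* Classify the inputs by the outcome of each condition, shift amount (capped at the width) and lowest-set-bit operation. Record also the sign bit of each arithmetically shifted operand, and whether each divisor is zero. There are at most $(2\Lambda w+2)^k$ classes.

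Within a class, each operator is a polynomial of degree at most two in its operands and at most two new quotients. For example, an $n$-bit product is $ab-2^n\lfloor ab/2^n\rfloor$. Pad with dummy quotients and append $\lfloor G(s,r)/2^w\rfloor$. This gives a tower as in Proposition 10, of length $2k+O_G(1)$. Sum its bound over the classes. Their number is absorbed by increasing $c$. ∎

For the rest of the paper, assume for a contradiction that $|A|>2^{w-w/E}$. Implied constants depend at most on $G$. Set
$$N=4k+8,\qquad R_0=2^{N^2}\lceil\Lambda\rceil,\qquad R_{b+1}=R_b^{N^3},\qquad\epsilon=\lceil w/R_{k+3}\rceil.$$
A number is *moderate* if it is at most $\Lambda^{k^{O(k)}}$. For instance, $R_{k+3}$ is moderate. None of the moderate bounds below depends on $c$. We choose $c$ last, so that all of them are below $\sqrt E$. In particular, a moderate multiple of $\log w$ is at most $\epsilon$.

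By *complexity* we mean Kolmogorov complexity, given the tower and these parameters.

**Lemma 11.** *There are $s_0\in[2^w]$, $h\in[2^w]^N$, $\tau_0\in\mathbb Z^N$, integers $M\ge1$ and $T\ge2^{w/E}$, and polynomials $z_0,\dots,z_k\in\mathbb Z[u]$ of moderate degree, such that the following hold with $y=P(z)$.*

1. *$z_0=s_0+h\cdot(\tau_0+Mu)$ and $\tau_0+M[0,T]^N\subseteq[0,2^\epsilon]^N$.*
2. *The complexity of $(s_0,h)$ is at least $(N+1)w-3N\epsilon$.*
3. *On $[0,T]^N$ we have $Q_i(z)\ne0$, $|z_i-P_i(z)/Q_i(z)|\le2$, and $|z_i|,|y|\le2^{R_0w/2}$.*
4. *$G(z_0,y)=2^wz_k$ as polynomials.*

*Proof.* Put $\delta=2^{-w/E}$. For random $s_0\in[2^w]$, $h\in[2^{w-2\epsilon}]^N$ and $u\in[2^\epsilon]^N$, we have $s_0+h\cdot u\in A$ with probability at least $\delta-N2^{-\epsilon}\ge\delta/2$. So for a $\delta/4$ fraction of the pairs $(s_0,h)$, this holds for a $\delta/4$ fraction of the $u$. By counting, one of these pairs satisfies property 2. Fix it, and call those $u$ *live*.

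We treat the quotients in order, passing to a subgrid and renaming its coordinates each time. Suppose the current grid is $[2^\ell]^N$, and $z_0,\dots,z_{i-1}$ are polynomials of degree at most $D$ that give the true values at all live points. We maintain that $r=\max(D,w/\ell,R_0)$ is moderate and that the live density is at least $8^{-(i-1)}\delta/4$. We also maintain that, on the real cube, the earlier denominators have modulus at least $1/2$ and the earlier rounding errors are at most $2$. The bounds on the tower then give, by induction, the bound $2^{R_0w/2}$ on all values and numerators.

View $P_i$ and $Q_i$ as polynomials in $u$, and let $\mu>0$ be the maximum of $|Q_i|$ on the real cube. By Lemma 8(1), at most half of the live points have $|Q_i|<2^{-\ell/4}\mu$; the factor $\Gamma$ there is below $2^{\ell/4}$ by the choice of $E$. Discard these points and pass to the densest subcube of side $2^{\lfloor\ell/2\rfloor}$. By Markov's inequality for derivatives of polynomials, on this real subcube
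$$Q_i=Q^*(1-\zeta),\qquad|\zeta|\le2^{-\ell/5},$$
where the nonzero integer $Q^*$ is the value at a live point.

Truncate the geometric series for $1/(1-\zeta)$ after $\lceil6R_0w/\ell\rceil$ terms. This gives a polynomial $\psi$ of degree $r^{O(1)}$ within $1/4$ of $P_i/Q_i$. Lemma 9 provides a subgrid of side $2^{\ell'}$, with $\ell'\ge\ell/r^{O(N)}$, and an integer polynomial $g$ such that $P_i/Q_i-g$ stays in an interval of length $1$. Hence $\lfloor P_i/Q_i\rfloor-g$ takes at most two values on the subgrid. Keep the live points with the more frequent value, and let $z_i$ be $g$ plus that value.

This stage divides the live density by at most $8$ and replaces $r$ by at most $r^{O(N)}$. After $k$ stages, $r$ is still moderate. Finally, $G(z_0,y)-2^wz_k$ vanishes at all live points, so it is zero by Lemma 8(1). ∎

## 5 From Polynomial Identities to the Lower Bound

From now on $z_0,\dots,z_k,y$ are the polynomials of Lemma 11. We work in the field $F=\mathbb Q(u)$ and put
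$$\theta_0=z_0/2^w,\qquad\theta_i=z_i-P_i(z)/Q_i(z).$$
The $z_i$ are integral and the $\theta_i$ are bounded. The proof compares derivatives in these two coordinate systems.

### 5.1 Norms and Genericity

An element of $F$ is *moderate* if it is a quotient of integer polynomials of moderate degree whose coefficients have a moderate multiple of $w$ bits. All elements that we estimate are moderate. We write $a\lesssim b$ if $a\le2^Db$ for a moderate $D$.

Let $\|f\|$ be the Mahler measure, that is, the geometric mean of $|f|$ on the unit torus. For a vector, take the maximum over its entries. The measure is multiplicative, and it is at least $1$ on nonzero integer polynomials. If a polynomial $f$ has degree at most $D$ and sum of absolute coefficients $|f|_1$, then $2^{-ND}|f|_1\le\|f\|\le|f|_1$ [7, Ch. 3]. We use two consequences throughout.

- We have $\|\partial f/\partial u_n\|\lesssim\|f\|$. The measure of a sum of moderately many terms is $\lesssim$ the largest measure of a term. The measure of a determinant of moderate order is $\lesssim$ the product of the measures of its rows.
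- For moderately many nonzero elements there is a *typical point* $\tau\in[T]^N$, with moderate coordinates, at which each of them is defined and satisfies $\|f\|\lesssim|f(\tau)|\lesssim\|f\|$. Indeed, by interpolation the product $\Pi$ of all numerators and denominators has $|\Pi(\tau)|\gtrsim\|\Pi\|$ at some point with moderate coordinates, while each factor satisfies the reverse inequality there.

In particular, $\|\theta_i\|\lesssim1$ and $\|z_i\|,\|y\|\le2^{R_0w}$. Dirichlet's approximation theorem also carries over to $F$.

**Lemma 12.** *Let $f_1,\dots,f_p\in F$ be moderate, with $p\le N^2$, and let $\epsilon\le\ell\le w$ be an integer. There are moderate $q,a_j\in\mathbb Z[u]$ with $q\ne0$, $\|q\|\lesssim2^{2p\ell}$ and $\|qf_j-a_j\|\lesssim2^{-\ell}$.*

*Proof.* Write $f_j=g_j/g$ with integer polynomials of moderate degree at most $D$. Choose an integer $H$, a moderate multiple of $w$, with $2^{2p\ell}|g_j|_1\le2^H|g|_1$. Consider all $q$ and $a_j$ of degree less than $D'$ in each variable, with coefficients in $[2^{2p\ell}]$ and $[2^H]$ respectively. There are $2^{p(H+2\ell)D'^N}$ such tuples.

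The coefficients of $qg_j-a_jg$ have modulus at most $2^{H+1}|g|_1$. Sorting them into intervals of length $2^{-\ell}|g|_1$ gives at most $2^{p(H+\ell+2)(D'+D)^N}$ classes. Since $H/\ell$ is moderate, some moderate $D'$ forces two tuples into one class. Their difference satisfies both bounds. If it had $q=0$, then $\|a_j\|<1$ would give $a_j=0$ for all $j$, which is impossible. ∎

Let $\tau$ be typical for all functions under consideration, and let $J\subseteq\{1,\dots,N\}$. An object *costs $\kappa$ bits over $J$* if it is computable from $z_0(\tau)$, $(h_n)_{n\in J}$ and $\kappa$ further bits.

The numbers $M$ and $\tau_0+M\tau$ cost $O(N\epsilon)$ bits. So do all values $z_i(\tau)$, together with their first and second derivatives in the variables from $J$. To see this, differentiate $z_i=P_i(z)/Q_i(z)+\theta_i$. Each of these integers is determined by the data for $z_0,\dots,z_{i-1}$ up to an error $\lesssim1$.

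**Lemma 13.** *Let $\Xi$ be an integer matrix with $N$ columns, $r\le k+2$ independent rows, first row $Mh$, and entries of at most $w^2$ bits. Let $\mu$ be the largest modulus of an $r\times r$ minor, and let $g$ be the gcd of these minors. Suppose that $|J|\le2k+3$, that $J$ contains the columns of a largest minor, and that the columns in $J$ cost $\kappa\ge N\epsilon$ bits over $J$. Then*
$$\log\mu-\tfrac12\log g\ge w-O(\kappa).$$

*Proof.* The columns generate a lattice of index $g$ in $\mathbb Z^r$. Its Hermite normal form takes $r\log g+O(\epsilon)$ bits. By Cramer's rule, each column is a combination of the columns of the largest minor with coefficients in $[-1,1]$. Those columns generate a sublattice of index $\mu/g$, so at most $3^r\mu/g$ lattice points have this form.

The matrix, together with $z_0(\tau)$, $M$ and $\tau_0+M\tau$, determines $(s_0,h)$. With $N'=N-|J|$, Lemma 11(2) therefore gives
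$$(N+1)w\le(|J|+1)w+r\log g+N'\log(\mu/g)+O(\kappa).$$
The claim follows because $N'\ge2r$. ∎

### 5.2 Constructing Derivations

Write $df\in F^N$ for the gradient of $f$. Let $\Omega$ be the $F$-span of $dz_0,\dots,dz_k$. Let $V\subseteq F^{k+1}$ be the span of the columns $\xi_n=\partial z/\partial u_n$. These spaces are dual to each other and have dimension $\rho\le k+1$.

Let $K$ be the field of elements of $F$ that are algebraic over $\mathbb Q(z_0,\dots,z_k)$. In characteristic zero, $K=\{f:df\in\Omega\}$. So a vector $v=\sum_na_n\xi_n\in V$ defines a derivation $K\to F$ by $v(f)=\sum_na_n\,\partial f/\partial u_n$. The coordinates of $v$ are the values $v(z_i)$.

The next lemma finds a subspace that is spanned by very short integral vectors and is cut out by equations with small coefficients.

**Lemma 14.** *There are $1\le b\le k+2$ and a subspace $U\subseteq V$ such that, with $R=R_{b-1}$ and $m=N^6\lceil w/R_b\rceil$:*

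1. *$U$ has a moderate basis $\eta_1,\dots,\eta_p\in\mathbb Z[u]^{k+1}$ with $\|\eta_l(\theta_i)\|\lesssim2^{-w/R}$ for all $l,i$;*
2. *the annihilator of $U$ in $\Omega$ has a moderate basis $\omega_1,\dots,\omega_{\rho-p}\in\mathbb Z[u]^N$ with $\|\omega_j\|\le2^{m/N^3}$.*

*Proof.* Start with $U=0$. In round $b=1,2,\dots$, put $\ell=\lceil w/R_b\rceil$. Complete the current basis of $U$ to a basis of $V$ by columns $\xi_j$, $j\in J$, chosen so that the determinant has the largest measure. Write
$$\xi_n=\sum_{j\in J}\alpha_{jn}\xi_j+\sum_l\beta_{ln}\eta_l.$$
By Cramer's rule, $\|\alpha_{jn}\|\le1$. Lemma 12 gives $q$ and integer polynomials $a_{jn},a'_{ln}$ that approximate $q\alpha_{jn},q\beta_{ln}$. The vector
$$q\xi_n-\sum_ja_{jn}\xi_j-\sum_la'_{ln}\eta_l=\sum_j(q\alpha_{jn}-a_{jn})\xi_j+\sum_l(q\beta_{ln}-a'_{ln})\eta_l$$
is integral, and its value on each $\theta_i$ has measure $\lesssim2^{-\ell}$.

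If some $a_{jn}\ne q\alpha_{jn}$, this vector is not in $U$. Add it to the basis and start the next round. Otherwise stop, and take the rows $(a_{jn})_n$, $j\in J$, as the $\omega_j$. They have measure at most $\|q\|\lesssim2^{2N^2\ell}$. The process stops by round $k+2$. Each round increases the moderate bounds on degrees and coefficients only polynomially, so they stay moderate. ∎

We have $N\epsilon\le m\le w/R^{N^3-1}$. This gap between $m$ and $w/R$ drives the rest of the proof. At a typical point, the values and first derivatives of all $\omega_j$ take $O(m)$ bits.

Let $I$ be the set of indices $i$ such that, on $U$, coordinate $i$ is not a linear combination of the earlier coordinates. Then $|I|=p$. For $a\in I$, define $X_a\in U$ by $X_az_{a'}=\delta_{aa'}$ for all $a'\in I$. By the choice of $I$, we have $X_az_i=0$ for all $i<a$.

Hence the matrix $B=(X_a\theta_i)_{i,a\in I}$ is triangular. Its diagonal entries are $1$, except for $2^{-w}$ at index $0$. So there are also $Y_a\in U$ with $Y_a\theta_{a'}=\delta_{aa'}$ for $a'\in I$, and $Y_a$ is a combination of the $X_{a'}$ with $a'\ge a$. Let
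$$\Psi=\omega_1\wedge\dots\wedge\omega_{\rho-p}\wedge\bigwedge_{a\in I}dz_a.$$
This is the nonzero integral vector of maximal minors of a basis of $\Omega$.

**Lemma 15.** *We have $0\in I$ and $\|\Psi\|\le2^{w+m}$. There is a nonzero moderate $\Delta\in\mathbb Z[u]$, divisible by $(R^{N^2})!$, with $\|\Delta\|\le2^{O(m)}$, such that for all moderate $f\in K$ and all $j\ge0$,*
$$\|Y_af\|\le2^{O(m)}\|f\|,\qquad f\in\Delta^{-j}\mathbb Z[u]\ \Longrightarrow\ X_af\in\Delta^{-j-2}\mathbb Z[u].$$

*Proof.* If $0\notin I$, then $dz_0=Mh$ lies in the span of the $\omega_j(\tau)$ at a typical point $\tau$. So $h$ is determined by $k+1$ of its entries and $O(m)$ bits, contrary to Lemma 11(2). Thus $0\in I$.

For $f\in K$, modulo the span of the $\omega_j$,
$$df\equiv\sum_a(X_af)\,dz_a\equiv\sum_a(Y_af)\,d\theta_a.\tag{3}$$
Let $\Psi'$ be $\Psi$ with each $dz_a$ replaced by $d\theta_a$. Then $\Psi'=(\det B)\Psi=2^{-w}\Psi$, and $\|\Psi'\|\le2^m$ by Lemma 14(2).

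Let $\Delta_0$ be the gcd in $\mathbb Z[u]$ of the entries of $\Psi$. Apply Lemma 13 to the rows $dz_a(\tau)$ and $\omega_j(\tau)$, with $\kappa=O(m)$. Since $\Delta_0(\tau)$ divides all minors,
$$\log\|\Psi\|-\tfrac12\log\|\Delta_0\|\ge w-O(m).$$
Hence $\|\Delta_0\|\le2^{O(m)}$ and $\|\Psi'\|\ge2^{-O(m)}$. Put $\Delta=(R^{N^2})!\,\Delta_0$; the factorial is $\lesssim1$.

By (3), $(Y_af)\Psi'$ is obtained from $\Psi'$ by replacing $d\theta_a$ with $df$. This proves the bound on $Y_af$. Likewise, $(X_af)\Psi$ is obtained from $\Psi$ by replacing $dz_a$ with $df$. If $f\in\Delta^{-j}\mathbb Z[u]$, then $\Delta^{j+1}df$ is integral, and so is $\Delta^{j+1}(X_af)\Psi$. By unique factorization, $\Delta^{j+1}\Delta_0X_af$ is integral. ∎

To iterate these derivations, we must know that they take values in $K$. For $j\notin I$, put $c_i=Y_i\theta_j$. Then $\|c_i\|\le2^{O(m)}$, and $c_i=0$ for $i>j$, so
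$$X_a\theta_j=\sum_{i\in I,\ i<j}c_i\,X_a\theta_i.\tag{4}$$

**Lemma 16.** *Every $X_a$ and every $Y_a$ maps $K$ into $K$.*

*Proof.* It suffices to show that $X_az_j\in K$ for all $a,j$. Otherwise take the least $j$ for which this fails, and put $g_a=X_az_j$. Then $j\notin I$. By minimality, $X_a\theta_i\in K$ for $i<j$, and $X_a\theta_j-g_a\in K$. Differentiating (4) and working modulo $\Omega$ gives
$$\Psi\wedge dg_a=\sum_iB_{ia}\,\Psi\wedge dc_i.\tag{5}$$
The left side is nonzero for some $a$, and it stays nonzero at a typical point $\tau$.

There are $p$ independent vectors $v\in\mathbb Z^I$ with $|B(\tau)v|_\infty\le2^{-\lfloor w/(2R)\rfloor}$, namely the $I$-coordinates of the $\eta_l(\tau)$. Take instead the first such $p$-tuple in a fixed enumeration, so that it is computable from $B(\tau)$. For one of its vectors $v$, the integer row
$$\nu=\Delta(\tau)^3\sum_av_a\,dg_a(\tau)$$
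has $\Psi(\tau)\wedge\nu\ne0$. By (5), all entries of $\Psi(\tau)\wedge\nu$ have modulus at most $2^{w-w/(2R)+O(m)}$.

We apply Lemma 13 to the rows $dz_a(\tau)$, $\omega_i(\tau)$ and $\nu$. Let $J_0$ index a nonzero entry of $\Psi$, and let $J$ consist of $J_0$ and the columns of a largest minor. As in Lemma 15, each $X_az_i$ is a quotient of two minors on the columns $J_0$. So $B(\tau)$, $v$ and the entries of $\nu$ in $J$ are computable from:

- the values and the first two derivatives of $z$ at $\tau$ in the variables from $J$;
- the values and first derivatives of the $\omega_i$ at $\tau$;
- $\Delta(\tau)$ and the indices involved.

These data cost $O(m)$ bits over $J$. Lemma 13 now gives a minor of modulus at least $2^{w-O(m)}$, a contradiction. ∎

**Lemma 17.** *The derivations $X_a$ commute on $K$.*

*Proof.* Otherwise let $j$ be least such that some commutator does not kill $z_j$. Then $j\notin I$. All commutators kill $\theta_i$ for $i<j$, and they act on $\theta_j$ as they do on $z_j$. Apply $X_{a'}$ to (4), antisymmetrize, and contract with two basis vectors $\eta,\eta'$ from Lemma 14:
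$$\sum_{a,a'}\eta(z_a)\eta'(z_{a'})\,[X_{a'},X_a]z_j=\sum_i\bigl(\eta'(c_i)\eta(\theta_i)-\eta(c_i)\eta'(\theta_i)\bigr).$$
The left side lies in $\Delta^{-4}\mathbb Z[u]$, so it is zero or has measure at least $2^{-O(m)}$. Since $\eta=\sum_a\eta(\theta_a)Y_a$, the right side has measure at most $2^{O(m)-2w/R}$. So both sides vanish. The $\eta_l$ span $U$, and therefore all commutators kill $z_j$, a contradiction. ∎

### 5.3 Bounding Degrees

Let $C\subseteq K$ be the common kernel of the $X_a$. The $z_a$ with $a\in I$ are algebraically independent over $C$, as one sees by differentiating a relation of least degree.

Let $H\ge1$ be a moderate integer. A moderate $f\in K$ has *height at most $H$* if $\|f\|\le2^{Hw}$ and $f\in\Delta^{-j}\mathbb Z[u]$ for some $j\le Hw/m$. Heights add under multiplication. The $z_i$ and $y$ have height at most $R$.

**Lemma 18.** *Let $n$ be moderate. If $f_1,\dots,f_n$ have height at most $H$ and are linearly independent over $C$, then $n\le(R^2H)^p$.*

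*Proof.* Consider the $K$-span of the rows $(X^\beta f_i)_i$ with $|\beta|\le e$. If it does not grow when $e$ increases by one, it is stable under all $X_a$. Its reduced echelon basis then has entries in $C$, and independence forces it to be $K^n$. So the rows with $|\beta|\le n$ span $K^n$.

For $\alpha\in\mathbb N^p$, define operators
$$D_\alpha=\prod_l\Bigl(\sum_a\eta_l(z_a)X_a\Bigr)^{\alpha_l},\qquad D'_\alpha=\prod_l\Bigl(\sum_a\eta_l(\theta_a)Y_a\Bigr)^{\alpha_l}.$$
Here the products are expanded as commutative polynomials, with all coefficients placed on the left, so that coefficients are never differentiated. The $D_\alpha$ of a given order span the same $F$-space as the $X^\beta$ of that order. Moreover, $D_\alpha-D'_\alpha$ is an $F$-combination of the $X^\beta$ of lower order.

Choose a basis of $F^n$ among the rows $(D_\alpha f_i)_i$, greedily by increasing order. Let $\mathcal W\ne0$ be its determinant, and let $\Sigma$ be the sum of the chosen orders. The integrality in Lemma 15 gives
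$$\log\|\mathcal W\|\ge-O(nHw+m\Sigma).$$
By the greedy choice, replacing each $D_\alpha$ with $D'_\alpha$ does not change $\mathcal W$. The norm bounds in Lemmas 14 and 15 then give
$$\log\|\mathcal W\|\le O(nHw)-\Sigma\,(w/R-O(m)).$$
Hence $\Sigma=O(nRH)$. At least half of the chosen $\alpha$ therefore have order $O(RH)$, and so $n\le2\cdot O(RH)^p\le(R^2H)^p$. ∎

For $a\in I$, let $K_a$ be the subfield killed by all $X_{a'}$ with $a'>a$. By Lemma 17 it is stable under $X_a$. On $K_a$ we have $X_a=B_{aa}Y_a$ with $|B_{aa}|\le1$. So on this subfield $X_a$ satisfies *both* conclusions of Lemma 15. In particular, if $f\in K_a$ has height at most $H$ and $i\le R^NH$, then $X_a^if$ has height at most $2H$.

**Lemma 19.** *If $f\in K_a$ has height at most $H$, then $X_a^ef=0$ for $e=R^NH$.*

*Proof.* We first show that $K$ is algebraic over $C(z_{a'}:a'\in I)$. For $j\notin I$, consider the monomials in $z_j$ and the $z_{a'}$ with all exponents below $g=R^N$. There are $g^{p+1}$ of them, and they have height at most $R^2g$. Since $4p<N$, we have $g^{p+1}>(R^4g)^p$. By Lemma 18 they are dependent over $C$, so $z_j$ is algebraic.

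Let $K'=\ker X_a$. Then $K$ is algebraic over $K'(z_a)$, and $X_a$ is differentiation in $z_a$. Expand the elements of $K$ as Puiseux series in descending powers of $z_a$. Differentiation strictly lowers the leading exponent. So if $X_a^ef\ne0$, then $f,X_af,\dots,X_a^ef$ are linearly independent over $K'$.

Multiply them by the monomials in the $z_{a'}$, $a'\in I\setminus\{a\}$, with all exponents below $H$. This yields $(e+1)H^{p-1}$ elements of height at most $R^2H$ that are independent over $C$. Their number exceeds $(R^4H)^p$, contrary to Lemma 18. ∎

*Proof of Proposition 10.* Let $S$ be a new variable. On the elements of $K_a$ that are killed by some power of $X_a$, define
$$\mathcal T_af=\sum_{i\ge0}\frac{X_a^if}{i!}(S-z_a)^i\in K[S].$$
By Leibniz's rule this is a ring homomorphism. It sends $z_a$ to $S$, and it fixes $z_0$ if $a\ne0$. The coefficients of $\mathcal T_af$ are killed by every $X_{a'}$ with $a'\ge a$.

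Start from the identity $G(z_0,y)=2^wz_k$. For each $a\in I\setminus\{0\}$ in decreasing order, apply $\mathcal T_a$ and set $S=0$. Lemma 19 shows that each step is defined, and that it raises the heights of the images of $y$ and $z_k$ from $H$ to at most $R^{N+2}H$. As $p<N/4$, every sum has at most $R^{N^2}$ terms, so its factorials divide $\Delta$. Finally apply $\mathcal T_0$. We obtain $y^*,z^*\in F[S]$ with
$$G(S,y^*)=2^wz^*,\tag{6}$$
where $\deg z^*\le R^{N^2}$, and the coefficients of $z^*$ lie in $\Delta^{-j}\mathbb Z[u]$ for some $j\le R^{N^2+1}$.

Give $F$ the 2-adic Gauss absolute value $|\cdot|_2$, which on polynomials is the largest 2-adic value of a coefficient, and extend it to an algebraic closure. Factor
$$G(S,x)=G_0(S)\prod_i(x-\varphi_i(S)),$$
where the $\varphi_i$ are Puiseux series in descending powers of $S$ with algebraic coefficients. By Eisenstein's theorem, their coefficients grow at most exponentially in 2-adic value. So they converge at some radius $\varrho>1$ that depends only on $G$. On series that converge at this radius, the norm $|\sum_\gamma a_\gamma S^\gamma|_\varrho=\max_\gamma|a_\gamma|_2\,\varrho^\gamma$ is multiplicative.

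No $\varphi_i$ is a polynomial. Each therefore has a nonzero term whose exponent is not a nonnegative integer, and $y^*$ cannot cancel that term. Thus $|G(S,y^*)|_\varrho$ is at least a positive constant that depends only on $G$.

On the other hand, the content of $\Delta$ is at most $\|\Delta\|\le2^{O(m)}$. Hence
$$|2^wz^*|_\varrho\le2^{-w+O(R^{N^2+1}m)}\le2^{-w/2}.$$
This contradicts (6), and completes the proofs of Proposition 10 and Theorem 5. ∎

## 6 Conclusion

Solvability of $x\cdot s\approx t$ can be expressed with a few operators, but the smallest arithmetic witness of linear width has $(\log\log w)^{1-o(1)}$ of them. Choice expressions for multiplication therefore cannot be replaced by such terms of bounded size, or even by subexponentially many of them. The bounds are asymptotic and say nothing about particular widths such as 32 or 64.

Two questions remain open. The first is whether the factor $\log\log\log w$ between the bounds can be removed. The second is whether the lower bound survives unrestricted bitwise conjunction and disjunction. Lemma 11 does not apply to those operators, so this appears to need a different method.
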